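# Storage capacity of mixed states on a neural network with optimal couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Under correlation learning, the OR state is exceptional among the $s$ types of mixed states of $s$ sparse memory patterns. We ask whether this remains true when the couplings are chosen freely, with no self-coupling and no symmetry requirement. We divide $P$ independent random patterns of fixed firing rate $f$ into groups of size $L\to\infty$. For fixed $s\ge2$, every $k$-out-of-$s$ mixed state within a group must be an exact equilibrium state of $N$ neurons. We prove that the capacity has a sharp threshold at $P=\kappa_cN/\log L$, and we obtain $\kappa_c$ in closed form. When $f\to0$ afterwards, $\kappa_c$ diverges as $f^{-2}$ for the OR state, tends to $1/(4s)$ for $k=2$, and vanishes as $f^{k-2}$ for $k\ge3$. Any one type can share its threshold value with the memory patterns without lowering $\kappa_c$. We also determine $\kappa_c$ for every finite list of types sharing a threshold value. For the list of all $s$ types, it is positive exactly when $s\le4$.

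## I. Introduction

A network that learns memory patterns by a correlation rule also acquires equilibrium states that it was never shown. The basic examples are the mixed states, in which a neuron fires when at least $k$ of $s$ chosen patterns fire there. Amit, Gutfreund and Sompolinsky studied the majority states of unbiased patterns [1]. Gayrard proved that Hebbian couplings hold all such states of a fixed odd order, and many asymmetric ones, up to a number of patterns of order $N/\log N$ [2, Theorem 1.5].

Kimoto and Okada compared the $s$ types under sparse coding, using signal-to-noise analysis and allowing some errors in recall. They treated the covariance rule [3], and then a structural rule, due to Parga and Rolls [5], that links the patterns of a group [4]. The OR state stood out in two ways.

1. It is the only type whose capacity diverges at the sparse limit.
2. It can be recalled at nearly the same threshold value as the memory patterns.

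Both findings concern particular learning rules. They leave open whether other couplings could give the same advantages to, for example, the AND state.

For the memory patterns themselves, the capacity under arbitrary couplings is classical [6,7], and the covariance rule approaches it at the sparse limit [8]. This theory has been extended to labelled manifolds and multiplets [9,10] and to spatial maps [11], mainly by replica and mean-field methods. Sharp thresholds with a logarithmic factor have been studied for linear input–output memories [12]. We know of no corresponding result for mixed states. They are nonlinear functions of overlapping sets of patterns, and they far outnumber the couplings of a neuron.

We therefore determine the capacity for mixed states over all couplings, for error-free storage and groups of growing size. In this setting, the first property survives optimization. The second belongs to the learning rule, since with suitable couplings any one type coexists with the memory patterns.

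## II. Model

A state $\boldsymbol x\in\{0,1\}^N$ is an *equilibrium state* if

$$x_i=\Theta\Big(\sum_{j\ne i}J_{ij}x_j+h\Big),\qquad i=1,\dots,N, \tag{1}$$

where $\Theta(u)=1$ for $u\ge0$ and $\Theta(u)=0$ otherwise. The real couplings $J_{ij}$ and the threshold value $h$ may depend on the patterns in any way.

There are $G\ge1$ groups of $L$ memory patterns, and $P=GL$. The elements $\eta_i^\mu\in\{0,1\}$ are independent and equal 1 with a fixed probability $f\in(0,1)$. We take the limit

$$N\to\infty,\qquad L\to\infty,\qquad \frac{P\log L}{N}\to\kappa\in(0,\infty). \tag{2}$$

The group size may grow arbitrarily slowly, and $L=P$ is allowed. The groups are those of [4], except that a group now contains more patterns than are mixed at one time.

A set $A$ of patterns is *admissible* if it lies in one group. The mixed states of *type* $(s,k)$, $1\le k\le s$, are

$$\gamma^A_j=\Theta\Big(\sum_{\mu\in A}\eta^\mu_j-k\Big),\qquad A\text{ admissible},\quad |A|=s.$$

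Type $(s,1)$ is OR, type $(s,s)$ is AND, and type $(1,1)$ consists of the memory patterns. We fix a finite list $\mathcal K$ of types whose largest order $s_*$ is at least 2. The network *stores* $\mathcal K$ if every state of every type in $\mathcal K$ satisfies Eq. (1).

Put $v=\sqrt{f(1-f)}$, $\xi_j^\mu=(\eta_j^\mu-f)/v$ and $\xi_j^S=\prod_{\mu\in S}\xi_j^\mu$. For each $j$ the products $\xi_j^S$ are orthonormal, and we have the expansion

$$\gamma_j^A=q+mv\sum_{\mu\in A}\xi_j^\mu+r_j^A,\qquad r_j^A=\sum_{S\subseteq A,\ |S|\ge2}\hat\gamma_{|S|}\,\xi_j^S. \tag{3}$$

The firing rate $q$, the overlap $m$ with a constituent pattern, and the variance $V$ of the remainder $r_j^A$ are

$$q=\sum_{n=k}^s\binom sn f^n(1-f)^{s-n},\qquad m=\binom{s-1}{k-1}f^{k-1}(1-f)^{s-k},\qquad V=q(1-q)-sv^2m^2.$$

For $s\ge2$ the top coefficient is $\hat\gamma_s=(-1)^{s-k}\binom{s-1}{k-1}v^s\ne0$, so $V>0$.

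Below, "w.h.p." means with probability tending to 1, and $\|\cdot\|$ is the Euclidean norm. Positive constants $c,C$ may depend on the fixed parameters but not on $N$ or $L$. For large $N$, Eq. (2) gives

$$L\le P\le N,\qquad N/P\asymp\log L,\qquad P\ge cN/\log N.$$

The standard concentration, symmetrization, contraction and net estimates that we use can be found in [13].

## III. Results

### A. Signal, noise and the storage capacity

In this section we motivate and state the main theorem.

Let $w=(J_{ij})_{j\ne i}$ be the couplings of neuron $i$. Suppose that $\sum_jw_j=y$, and that $v\sum_jw_j\xi_j^\mu$ equals $a_1$ when $\eta_i^\mu=1$ and $a_0$ when $\eta_i^\mu=0$. If $n$ patterns of $A$ fire at $i$, the first two terms of Eq. (3) give the signal $\bar u_n$ below. We also define a cost $Q$:

$$\bar u_n=qy+m\big(na_1+(s-n)a_0\big),\qquad Q=\frac{a_1^2}{1-f}+\frac{a_0^2}{f}. \tag{4}$$

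The following estimate is heuristic and is not used in the proofs. The shortest such $w$ has $\|w\|^2\approx QP/N$, so the remainder in Eq. (3) produces noise of variance $VQP/N$. There are about $PL^{s-1}$ mixed states. With $N$ couplings, one can hope to cancel the largest $N$ or so of their noise values. The others reach $\sqrt{2(s-1)\log L}$ standard deviations, which is $\Delta\sqrt{\kappa Q}$, where

$$\Delta=\sqrt{2(s-1)V}.$$

Accordingly, we call $(a_0,a_1,y,h)\in\mathbb R^4$ *feasible* if

$$\bar u_k+h\ge\Delta\quad\text{and}\quad\bar u_{k-1}+h\le-\Delta\qquad\text{for every }(s,k)\in\mathcal K. \tag{5}$$

Each type enters with its own $q,m,\Delta$. We define $1/\kappa_c$ as the infimum of $Q$ over feasible points, with $\kappa_c=0$ if there are none. Every feasible point has $a_1>a_0$.

**Theorem.** *Fix $f$ and $\mathcal K$, and take the limit (2).*

*(a) If $\kappa<\kappa_c$, then w.h.p. some couplings and threshold value store $\mathcal K$.*

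*(b) If $\kappa>\kappa_c$, then w.h.p. none do, even if each neuron has its own threshold value.*

We first draw the consequences, and then prove the two parts in Secs. III C and III D.

### B. Sparse limit and coexistence

**Corollary 1.** *For a single type $(s,k)$ with $s\ge2$,*

$$\kappa_c=\frac{m^2}{8(s-1)V}. \tag{6}$$

*The value is unchanged if the memory patterns must also be stored at the same threshold value. As $f\to0$,*

$$\kappa_c\sim\frac1{4s(s-1)^2f^2}\quad(k=1),\qquad\quad \kappa_c\sim\frac{k}{8s(s-1)}\binom{s-1}{k-1}f^{k-2}\quad(k\ge2).$$

*Proof.* Equation (5) forces $a_1-a_0\ge\theta:=2\Delta/m$, and $Q\ge(a_1-a_0)^2$ by Cauchy–Schwarz. The value $Q=\theta^2$ is attained at the feasible point

$$a_1=(1-f)\theta,\quad a_0=-f\theta,\quad y=\theta,\quad h=-\chi\theta,\qquad \chi=q+m\big(k-\tfrac12-sf\big). \tag{7}$$

This point also satisfies Eq. (5) for type $(1,1)$ if $0\le\chi\le1$. To check this, let $n$ be binomial with parameters $s,f$. Then

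$$q(k-sf)\le \mathrm E[n-sf;\,n\ge k]=sv^2m,\qquad (1-q)(k-1-sf)\ge \mathrm E[n-sf;\,n<k]=-sv^2m.$$

Since $sv^2m^2\le q(1-q)$, these inequalities give $m/2\le\chi\le1-m/2$.

Finally, $m\sim\binom{s-1}{k-1}f^{k-1}$ as $f\to0$. For $k\ge2$ we have $V\sim q\sim\binom skf^k$. For $k=1$, expanding $1-\prod_\mu(1-f-v\xi^\mu)$ gives $V\sim\binom s2f^2$. ∎

For example, pairs have $\kappa_c=1/(8f^2)$ for OR and $\kappa_c=1/(8(1-f)^2)$ for AND. For the majorities of all triples of unbiased patterns ($L=P$), the capacity is $N/(4\log N)$.

Next, we examine whether all $s$ types can coexist.

**Corollary 2.** *Let $s\ge2$ and $\mathcal K=\{(s,1),\dots,(s,s)\}$. For every $f\in(0,1)$, $\kappa_c>0$ if and only if $s\le4$.*

*Proof.* By scaling, Eq. (5) is solvable exactly when the inequalities $\bar u_{k-1}+h<0<\bar u_k+h$ are solvable with $a_1-a_0=1$. Write $q_k,m_k$ for the parameters of type $(s,k)$, and put $\bar f=1-f$ and $T_k=-(h+q_ky)/m_k$. The inequalities say that

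$$T_k=k+e+\epsilon_k,\qquad|\epsilon_k|<\tfrac12,$$

where $e=sa_0-\frac12$ is free.

A sequence $T_k$ comes from some $(y,h)$ exactly when $(m_{k+1}T_{k+1}-m_kT_k)/(q_k-q_{k+1})$ is constant for $1\le k\le s-1$. Multiplied by $sf\bar f$, this ratio is

$$f(s-k)T_{k+1}-\bar fkT_k=E_k-k^2+(fs-f-e)k+fs(1+e),$$

where $E_k=f(s-k)\epsilon_{k+1}-\bar fk\epsilon_k$. Since $e$ is free, the condition is that $E_k-k^2$ be affine on $1\le k\le s-1$.

For $s\le3$ this is automatic. For $s=4$, the choice $\epsilon_k=(-1)^k/4$ gives $E_1-2E_2+E_3=2$, as required.

For $s=5$, both second differences of $E$ must equal 2. Adding them with weights $1+\bar f$ and $1+f$ gives

$$6=-\bar f(1+\bar f)\epsilon_1+(4+2\bar f^2)\epsilon_2-(4+2f^2)\epsilon_4+f(1+f)\epsilon_5.$$

The right side is less than $\frac12(9+3f^2+3\bar f^2)<6$, a contradiction.

For $s\ge6$, use $|E_k|<\frac12(f(s-k)+\bar fk)$. Linear interpolation between $1$ and $s-1$ gives $(k-1)(s-1-k)<f(s-k)+\bar fk$. At $k=\lfloor s/2\rfloor$ this implies $2(\lceil s/2\rceil-1)<\lceil s/2\rceil$, which is false. ∎

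### C. Construction of the couplings below the capacity

In this section we prove part (a). We start from a correlation rule and cancel its largest noise terms by a small correction.

Choose a feasible point and $\delta\in(0,\frac14)$ such that $\kappa Q<1-2\delta$. Fix a neuron $i$, and let $j$ run over the other $N'=N-1$ neurons. Let $\mathcal S$ consist of the admissible sets of size at most $s_*$, including the empty set, so that $|\mathcal S|\le NL^{s_*}$. For $w\in\mathbb R^{N'}$ and $\omega\in\mathbb R^{\mathcal S}$, put

$$z_S(w)=\sum_jw_j\xi_j^S,\qquad p_j(\omega)=\sum_S\omega_S\xi_j^S.$$

The first lemma supplies the correction. Its proof is the small-ball method of sparse recovery [14], followed by the usual duality argument.

**Lemma 1.** *With probability at least $1-e^{-cN}$, for every $e\in\mathbb R^{\mathcal S}$ there is a $w'$ such that*

$$\|w'\|\le C\|e\|/\sqrt N,\qquad\|z(w')-e\|_\infty\le C\|e\|\sqrt{(\log L)/N}.$$

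*Proof.* A polynomial $p$ of degree at most $s_*$ in independent $f$-biased bits satisfies $\mathrm Ep^4\le C(\mathrm Ep^2)^2$ [15, Chapter 10]. By the Paley–Zygmund inequality, $\mathrm E\min(|p_j(\omega)|,1)\ge c_0>0$ for every unit vector $\omega$.

Let $\Omega$ be the set of unit vectors with $\|\omega\|_1\le\Lambda:=c_1\sqrt{N/\log L}$. Symmetrization and contraction give

$$\mathrm E\sup_{\Omega}\Big|\frac1{N'}\sum_j\min(|p_j(\omega)|,1)-\mathrm E\min(|p_j(\omega)|,1)\Big|\le\frac4{\sqrt{N'}}\,\mathrm E\sup_\Omega\langle\omega,g\rangle, \tag{8}$$

where $g_S=N'^{-1/2}\sum_j\varepsilon_j\xi_j^S$ and the $\varepsilon_j$ are independent random signs.

Each $g_S$ is subgaussian by Hoeffding's inequality. For $u=C\sqrt{\log L}$ with $C$ large, it follows that $\mathrm E\sum_S(|g_S|-u)_+^2\le N/L$. Hence

$$\mathrm E\sup_\Omega\langle\omega,g\rangle\le u\Lambda+\sqrt{N/L}.$$

For small $c_1$, the right side of Eq. (8) is therefore at most $c_0/4$.

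Changing the bits at one neuron changes the supremum on the left of Eq. (8) by at most $1/N'$. By the bounded differences inequality, with probability at least $1-e^{-cN}$ we have $\sum_j|p_j(\omega)|\ge c_0N'/2$ throughout $\Omega$. On this event,

$$\|\omega\|\le C\|p(\omega)\|/\sqrt N+\|\omega\|_1/\Lambda\qquad\text{for all }\omega.$$

The right side is the support function of the compact convex set

$$\{z(w')+e':\ \|w'\|\le C/\sqrt N,\ \|e'\|_\infty\le1/\Lambda\}.$$

This set therefore contains the unit ball. ∎

We now define the correlation rule. Set $\bar z_\emptyset=y$, $\bar z_{\{\mu\}}=a_{\eta_i^\mu}/v$, and $\bar z_S=0$ for $|S|\ge2$. Put

$$w_j^0=p_j(\bar z)/N',\qquad\sigma=\|\bar z\|/\sqrt{N'}.$$

By Hoeffding's inequality, with probability $1-o(1/N)$ we have $\|\bar z\|^2=(1+o(1))PQ$. We condition on values $(\eta_i^\mu)_\mu$ for which this holds, so that $\sigma^2\log L\to\kappa Q$.

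Put $\zeta_j=p_j(\bar z)/\|\bar z\|$. The normalized noise terms are

$$Y_S=\frac{z_S(w^0)-\bar z_S}{\sigma}=\frac1{\sqrt{N'}}\sum_j\big(\zeta_j\xi_j^S-\mathrm E\,\zeta_j\xi_j^S\big).$$

For $F\subseteq\mathcal S$, we call $\sum_{S\in F}Y_S^2$ the *mass* of $F$.

**Lemma 2.** *Let $\mathcal F$ be a deterministic collection of nonempty subsets of $\mathcal S$, each of size at most $2^{s_*}$, and let $t\ge0$. With probability $1-o(1/N)$, any pairwise disjoint members of $\mathcal F$, each of mass at least $t$, have total mass at most*

$$C|\mathcal F|e^{-(1-2\delta)t/2}+C\log^6N.$$

*Proof.* We first show that, for any $F\subseteq\mathcal S$ with $|F|\le\log^3N$ and any $0\le x\le\log^5N$,

$$\mathrm{Prob}[\text{mass of }F\ge x]\le C^{|F|}e^{-(1-\delta)x/2}. \tag{9}$$

Take a unit vector $\omega$ supported on $F$. The coefficients of $\zeta_j$ are $O(P^{-1/2})$. Its constant term and its terms for the patterns occurring in $F$ thus contribute $o(1)$, and the rest is independent of $p_j(\omega)$. Hence $\mathrm E\,\zeta_j^2p_j(\omega)^2\le1+o(1)$.

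Moreover, $\zeta_j$ is subgaussian and $|p_j(\omega)|\le C\log^{3/2}N$. By Taylor expansion, the centered version $X$ of $\zeta_jp_j(\omega)$ satisfies $\mathrm Ee^{\lambda X}\le e^{(1+o(1))\lambda^2/2}$ for $0\le\lambda\le N^{-1/4}$. Independence in $j$ gives

$$\mathrm{Prob}[\langle\omega,Y\rangle\ge u]\le e^{-(1-o(1))u^2/2},\qquad0\le u\le\log^3N.$$

A union bound over a $\delta/4$-net of unit vectors proves Eq. (9).

Put $\rho=\lceil\log^2N\rceil$. Since $|\mathcal F|\le N^C$, with probability $1-o(1/N)$ no member has mass $\rho$ or more.

For an integer $0\le x\le\rho$, consider the ordered $\rho$-tuples of disjoint members, each of mass at least $x$. Apply Eq. (9) to the union of a tuple. The expected number of such tuples is then at most $b_x^\rho$, where $b_x=C|\mathcal F|e^{-(1-\delta)x/2}$. If there are at least $\rho+3b_x$ disjoint members of mass at least $x$, there are at least $(3b_x)^\rho$ tuples. This has probability at most $3^{-\rho}$.

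Outside these events, the total mass is at most $\sum_{x=\lfloor t\rfloor}^\rho(x+1)(\rho+3b_x)$, which gives the bound. ∎

*Proof of part (a).* We mark the noise terms to be cancelled. First mark all $S$ with $|S|\le1$. Their total mass is $O(P)$, by Lemma 2 with $t=0$.

Next, for each $s=2,\dots,s_*$, put

$$t_s=\frac{2(s-1)\log L}{1-2\delta}.$$

As long as there is an admissible $s$-set whose unmarked subsets have mass at least $t_s$, mark all those subsets. The families marked at successive steps are disjoint. They belong to a deterministic collection of size $O(PL^{s-1})$, namely the families of subsets of one admissible $s$-set. By Lemma 2, their total mass is again $O(P)$.

Apply Lemma 1 with $e_S=-\sigma Y_S$ for marked $S$ and $e_S=0$ otherwise, and put $w=w^0+w'$. Since $\|e\|=O(\sigma\sqrt P)$, we obtain, uniformly in $S$,

$$z_S(w)=\bar z_S+\sigma Y_S\,\mathbf 1[S\text{ unmarked}]+O(\sigma).$$

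Take a state $\gamma^A$ of a type in $\mathcal K$, with $n$ of its patterns firing at $i$. By Eq. (3) and Cauchy–Schwarz,

$$|\langle w,\gamma^A\rangle-\bar u_n|\le\sigma\sqrt{Vt_s}+O(\sigma)=\Delta\sqrt{\frac{\kappa Q}{1-2\delta}}+o(1),$$

where $t_1=0$. The signal $\bar u_n$ increases with $n$. For $s\ge2$, Eq. (5) therefore gives the correct output with a margin bounded away from zero.

If $(1,1)\in\mathcal K$, a sufficiently small fixed change of $h$ makes its two inequalities strict and keeps the other margins positive. The failure probability for neuron $i$ is $o(1/N)$, so w.h.p. the construction succeeds at all neurons with the same $h$. ∎

These couplings are close to the correlation rule. Bernstein's inequality gives $\|w^0\|\sim\sigma$, while $\|w'\|=O(\sigma/\sqrt{\log L})$. At the point (7),

$$w_j^0=\frac{\theta}{N'}\Big(1+\sum_\mu\xi_i^\mu\xi_j^\mu\Big).$$

Thus every load below the capacity (6) is reached by the covariance rule with a correction of relative norm $O(1/\sqrt{\log L})$ in each row.

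### D. Absence of couplings above the capacity

In this section we prove part (b) by showing that a single fixed neuron $i$ already fails. We build convex combinations of mixed states whose noise points against the signal.

Fix $\epsilon\in(0,1)$ and an integer $D\ge2$ with $(1-\epsilon)(D+1)<D-1$. Put

$$L_1=\Big\lfloor\frac{fL}{D+1}\Big\rfloor,\qquad L_0=\Big\lfloor\frac{(1-f)L}{D+1}\Big\rfloor.$$

A *cell* is a subset of a group with $L_1$ patterns firing at $i$ and $L_0$ patterns silent at $i$. By the law of large numbers and Markov's inequality, w.h.p. $G'=(1-o(1))G$ groups contain $D$ disjoint cells each. We condition on $(\eta_i^\mu)_\mu$ and choose such cells. The $d$th cells of these groups form *block* $d$.

For $\iota=0,1$, let $X_\iota^d\in\mathbb R^{N'}$ be the average of $v\xi^\mu$ over the patterns of block $d$ with $\eta_i^\mu=\iota$. Let $X_\iota$ be the average of $X_\iota^d$ over $d$. To an arbitrary $w\in\mathbb R^{N'}$ we assign

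$$y=\sum_jw_j,\qquad a_\iota=\langle w,X_\iota\rangle, \tag{10}$$

and we define $\bar u_n$ and $Q$ by Eq. (4).

Fix a type $(s,k)$ with $s\ge2$, and fix $n\in\{k-1,k\}$. Let $\mathcal A_d$ consist of the $s$-sets that lie in one cell of block $d$ and have exactly $n$ patterns firing at $i$. Let $\mathcal A=\bigcup_d\mathcal A_d$. The average of $\gamma^A-r^A$ over $\mathcal A_d$ is

$$\Gamma^d=q\mathbf 1+m\big(nX_1^d+(s-n)X_0^d\big).$$

The average $\Gamma$ of the $\Gamma^d$ satisfies $\langle w,\Gamma\rangle=\bar u_n$.

The next lemma gives the sharp constant. It uses a change of measure and a truncated second moment.

**Lemma 3.** *There is $c>0$ with the following property. Let $U\in\mathbb R^{N'}$ be deterministic, with $\|U\|^2\le(1-\epsilon)\Delta^2\log L$ and $\|U\|_\infty\le N^{-1/4}$. With probability at least $1-L^{-c}$, some convex combination of the $\gamma^A$, $A\in\mathcal A_d$, lies within $L^{-c}$ of $\Gamma^d+U$. For $U=0$, the plain average does so.*

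*Proof.* For $T\subseteq A$, let $\mathrm E_T$ denote expectation conditional on the patterns in $T$. Put

$$Z_A=\prod_j\Big(1+\frac{U_j}{V}r_j^A\Big),\qquad Z_T=\mathrm E_TZ_A=\prod_j\Big(1+\frac{U_j}V\mathrm E_Tr_j^A\Big).$$

These weights are positive and have mean 1, and $Z_T=1$ for $|T|\le1$.

For $\tau=|T|\ge2$, the variance of $\mathrm E_Tr_j^A$ is

$$\sum_{t\ge2}\binom\tau t\hat\gamma_t^2\le\frac{\tau-1}{s-1}V,$$

because $\binom\tau t/(\tau-1)$ is nondecreasing in $\tau$. Put $\beta=\epsilon/2$. Expanding each factor to second order gives

$$\mathrm EZ_T^{1+\beta}\le L^{(1+o(1))\beta(1+\beta)(1-\epsilon)(\tau-1)}\le L^{\beta(1-\beta)(\tau-1)}.$$

Let $\tilde Z_A=Z_A$ if $Z_T\le L^{(1-\beta/2)(|T|-1)}$ for all $T\subseteq A$ with $|T|\ge2$, and let $\tilde Z_A=0$ otherwise. Markov's inequality and the truncation give, respectively,

$$\pi:=\mathrm E(Z_A-\tilde Z_A)\le2^sL^{-\beta^2/2},\qquad \mathrm E(\mathrm E_T\tilde Z_A)^2\le L^{(1-\beta/2)(\tau-1)}\quad(\tau\ge1). \tag{11}$$

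Define

$$W_A=\gamma^A-q\mathbf 1-U,\qquad R_A=\tilde Z_AW_A-mv\sum_{\mu\in A}\xi^\mu.$$

Let $\bar R$ and $\bar Z$ be the averages of $R_A$ and $\tilde Z_A$ over $\mathcal A_d$.

Two independent uniform members $A,A'$ of $\mathcal A_d$ share $\tau\ge1$ patterns with probability $O(P^{-1}L^{1-\tau})$. With $T=A\cap A'$, conditional independence and symmetry give $\mathrm E\langle R_A,R_{A'}\rangle=\mathrm E\|\mathrm E_TR_A\|^2$. We bound this quantity in three cases.

* **$\tau=0$.** Under the probability measure with density $Z_A$, the coordinates of $W_A$ are independent, with mean zero and variance at most 1. The event $\tilde Z_A=0$ has probability $\pi$ under this measure. Cauchy–Schwarz in each unit direction gives $\|\mathrm ER_A\|^2\le\pi$.

* **$T=\{\mu\}$.** The $j$th coordinate of $\mathrm E_T(Z_AW_A)$ is $mv\xi_j^\mu+O(|U_j|)$. The variable $\mathrm E_T(Z_A-\tilde Z_A)$ lies in $[0,1]$ and has mean $\pi$, and the coordinates of $W_A$ are bounded. Hence $\mathrm E\|\mathrm E_TR_A\|^2\le C(\|U\|^2+N\pi)$.

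* **$\tau\ge2$.** Each coordinate of $\mathrm E_TR_A$ has absolute value at most $C(1+\mathrm E_T\tilde Z_A)$. By Eq. (11), $\mathrm E\|\mathrm E_TR_A\|^2\le CNL^{(1-\beta/2)(\tau-1)}$.

Since $N/P=O(\log L)$ and $P\ge L$, summing over $\tau$ gives $\mathrm E\|\bar R\|^2\le L^{-c}$. The same count of overlaps and Eq. (11) give $\mathrm E(\bar Z-1)^2\le\pi^2+C/P$. We also have $\mathrm E\|\Gamma^d-q\mathbf 1\|^2=O(\log L)$.

The convex combination with weights proportional to $\tilde Z_A$ is

$$q\mathbf 1+U+\frac{\Gamma^d-q\mathbf 1+\bar R}{\bar Z}.$$

Markov's inequality now proves the lemma, with a smaller $c$. If $U=0$, all the weights are 1. ∎

The error in Lemma 3 contributes $L^{-c}\|w\|$ to the potential, and $\|w\|$ could be very large compared with the signal. The next lemma removes this difficulty. Rudelson proved a closely related $\ell_1$ bound for row products of random matrices [16, Theorem 1.6]. That theorem needs more than $N$ products from a single group, so we give a direct proof. It uses the separation into sparse and spread vectors of [17].

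**Lemma 4.** *Let $\bar\gamma$ be the average of $\gamma^A$ over $\mathcal A$. W.h.p., for all $w$,*

$$\max_{A\in\mathcal A}\langle w,\gamma^A-\bar\gamma\rangle\ge(\log L)^{-C}\|w\|.$$

*Proof.* Put $\ell=\lceil\log^3L\rceil$ and $K=\ell^s$. A *box* consists of $s$ lists of $\ell$ ordered pairs of patterns, with all the patterns distinct and taken from one cell. The patterns in the first $n$ lists fire at $i$, and the others do not. Choose $M\asymp P/\ell$ disjoint boxes, with the same number in each cell.

A choice $\alpha$ of one pair $(\mu_t,\mu_t')$ from each list of a box defines a vector

$$\phi_j^\alpha=\prod_{t=1}^s\frac{\xi_j^{\mu_t}-\xi_j^{\mu_t'}}{\sqrt2}.$$

For each $j$, these $K$ variables are bounded and orthonormal, and their joint law is symmetric under negation. Different $j$ and different boxes are independent.

Let $\Psi(w)$ be the average of $|\langle w,\phi^\alpha\rangle|$ over all boxes and all $\alpha$. It is a seminorm. We claim that w.h.p.

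$$\Psi(w)\ge\tfrac14\ell^{-s-2}\|w\|\qquad\text{for all }w. \tag{12}$$

*An upper bound.* For fixed $\alpha$, the vectors $\phi^\alpha$ of the different boxes form an $M\times N'$ matrix with independent bounded centered entries. Its norm is $O(\sqrt N)$ with probability at least $1-e^{-cN}$. Hence w.h.p., for all $w$,

$$\Psi(w)\le C\sqrt{N/M}\,\|w\|\le\ell\|w\|. \tag{13}$$

For a unit vector $w$, let $w''$ be $w$ with its $\lceil\sqrt N\rceil$ largest coordinates, in absolute value, set to zero. Then $\|w''\|_\infty\le N^{-1/4}$.

*The case $\|w''\|\le\ell^{-2}$.* For any fixed unit vector, the Paley–Zygmund inequality and independence of the boxes give $\Psi\ge2c_2$ except with probability $Ke^{-cM}$, where $c_2>0$ is a constant. The unit vectors with at most $\lceil\sqrt N\rceil$ nonzero coordinates have a $(c_2/\ell)$-net of size $e^{O(\sqrt N\log N)}$. Since $M\ge cN/\log^4N$, a union bound and Eq. (13) give $\Psi\ge c_2$ on all of them. Using Eq. (13) again, $\Psi(w)\ge c_2(1-\ell^{-2})-\ell^{-1}\ge c_2/2$.

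*The case $\|w''\|>\ell^{-2}$.* Fix $w$ and a box, and put $Y=(\langle w,\phi^\alpha\rangle/\|w''\|)_\alpha\in\mathbb R^K$. By symmetry, the characteristic function of $Y$ at $g\in\mathbb R^K$ is

$$\prod_j\mathrm E\cos\big(w_j\langle g,\phi_j\rangle/\|w''\|\big).$$

If $\|g\|\le K$ and $j$ lies in the support of $w''$, the argument of the cosine has absolute value at most $CN^{-1/4}\ell^2K^{3/2}\le1$. Since $0\le\cos x\le1-x^2/4$ there, the product has modulus at most $e^{-\|g\|^2/4}$. Averaging over a standard Gaussian $g$ gives

$$\mathrm Ee^{-\|Y\|^2/2}\le(3/2)^{-K/2}+\mathrm{Prob}[\|g\|>K].$$

Thus $\mathrm{Prob}[\|Y\|\le1]\le e^{-K/6}$ for large $L$. Since $s\ge2$, the probability that $\|Y\|\le1$ in at least half of the boxes is at most

$$2^Me^{-KM/12}\le e^{-cN\log^2L}.$$

Otherwise $\Psi(w)\ge\frac12\ell^{-s-2}$. The set of unit vectors in this case contains a $\frac14\ell^{-s-3}$-net of size $e^{O(N\log\log L)}$. A union bound and Eq. (13) complete the proof of Eq. (12).

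*Return to the mixed states.* Choosing one pattern from each pair of $\alpha$ gives $2^s$ members of $\mathcal A$. By Eq. (3), the alternating sum of their vectors $\gamma^A-\bar\gamma$ equals $2^{s/2}\hat\gamma_s\phi^\alpha$, and $\hat\gamma_s\ne0$. Thus $|\langle w,\phi^\alpha\rangle|$ is at most a constant times the sum of $|\langle w,\gamma^A-\bar\gamma\rangle|$ over these members.

Now permute the patterns within each cell, preserving their values at $i$. Each permutation gives a new system of boxes, for which Eq. (12) has the same probability. By Markov's inequality, w.h.p. Eq. (12) holds for at least half of the permutations. Averaging over all permutations weights the members of $\mathcal A$ equally, so

$$\frac1{|\mathcal A|}\sum_{A\in\mathcal A}|\langle w,\gamma^A-\bar\gamma\rangle|\ge c\,\ell^{-s-2}\|w\|\qquad\text{for all }w.$$

The numbers $\langle w,\gamma^A-\bar\gamma\rangle$ have mean zero, so their maximum is at least half of the left side. ∎

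*Proof of part (b).* Put

$$H(w)=\max_{A\in\mathcal A}\langle w,\gamma^A-\Gamma\rangle.$$

Lemma 3 with $U=0$ gives $\|\bar\gamma-\Gamma\|\le L^{-c}$. Together with Lemma 4, this shows that w.h.p.

$$H(w)\ge(\log L)^{-C}\|w\|\qquad\text{for all }w. \tag{14}$$

For each $(e_0,e_1)$ in a fixed finite $\epsilon$-net of the unit circle, put

$$U^d=\frac{(1-\epsilon)\Delta\sqrt\kappa}{D-1}\sum_{d'\ne d}\Big(\frac{e_1X_1^{d'}}{\sqrt{1-f}}+\frac{e_0X_0^{d'}}{\sqrt f}\Big).$$

This vector is independent of block $d$. Its coordinates are independent, centered and subgaussian at scale $P^{-1/2}$, with variance

$$(1+o(1))\,(1-\epsilon)^2\Delta^2\,\frac{\kappa}{P}\,\frac{D+1}{D-1}.$$

By Eq. (2) and the choice of $D$, it w.h.p. satisfies the hypotheses of Lemma 3.

Apply that lemma to block $d$, conditionally on the other blocks, and average over $d$. W.h.p., for every point of the net, the convex hull of the $\gamma^A$, $A\in\mathcal A$, comes within $L^{-c}$ of

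$$\Gamma+(1-\epsilon)\Delta\sqrt\kappa\Big(\frac{e_1X_1}{\sqrt{1-f}}+\frac{e_0X_0}{\sqrt f}\Big).$$

For a given $w$, choose the point of the net so that $e_1a_1/\sqrt{1-f}+e_0a_0/\sqrt f\ge(1-\epsilon)\sqrt Q$. Then

$$H(w)\ge(1-\epsilon)^2\Delta\sqrt{\kappa Q}-L^{-c}\|w\|.$$

By Eq. (14), the last term is $o(1)H(w)$, uniformly in $w$. Hence w.h.p.

$$H(w)\ge(1-\epsilon)^3\Delta\sqrt{\kappa Q}\qquad\text{for all }w. \tag{15}$$

Equations (14) and (15) hold simultaneously for the finitely many types with $s\ge2$ and for both values of $n$. We write $H_n$ to display $n$. The numbers $a_0,a_1,y$ of Eq. (10) do not depend on the type.

Suppose that $(w,h)$ gives the correct output at neuron $i$ for all states of the types in $\mathcal K$. Both outputs occur, so $w\ne0$. For each type with $s\ge2$,

$$\bar u_k+h\ge H_k(-w)>0,\qquad\bar u_{k-1}+h\le-H_{k-1}(w)<0.$$

In particular $a_1>a_0$, so $Q>0$. If $(1,1)\in\mathcal K$, averaging its conditions over the patterns in the cells gives $\bar u_1+h\ge0\ge\bar u_0+h$ for that type.

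By Eq. (15), dividing $(a_0,a_1,y,h)$ by $(1-\epsilon)^3\sqrt{\kappa Q}$ produces a feasible point whose cost is $1/((1-\epsilon)^6\kappa)$. Therefore $\kappa_c\ge(1-\epsilon)^6\kappa$. If $\kappa>\kappa_c$, this is false for small $\epsilon$. ∎

## IV. Conclusion

We determined how many memory patterns a network can hold when all their mixed states of given types, within groups of growing size, must be exact equilibrium states. For a single type the answer is $m^2N/(8(s-1)V\log L)$. Only the nonlinear part of the mixed state enters as noise, because the couplings can cancel the linear part. A sparse OR state is almost the sum of its patterns, which is why its capacity constant grows as $f^{-2}$. No couplings make that constant diverge for another type as $f\to0$.

Coexistence behaves differently. Any one type can share a threshold value with the memory patterns at no cost. At loads of order $N/\log L$, all $s$ types can share one only when $s\le4$.

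The sparse limit here is taken after the limit (2), so the $f^{-2}$ law does not conflict with Gardner's bound at extensive load. We have not treated symmetric couplings, basins of attraction, or recall with errors. It also remains to find the order of the capacity for lists with $\kappa_c=0$.
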